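# A Short Convergence Proof for Federated Learning with Probabilistic Client Selection and Update Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Zhou, Zhang, Sun, and Poor stated a non-convex convergence bound for federated averaging in which clients are drawn with replacement according to arbitrary positive probabilities. It assumes smooth, lower-bounded objectives, stochastic gradients with bounded second moments, and a restricted step size. In this paper, we derive the bound from one displacement estimate and one completed square, with no auxiliary lemmas. We keep the assumptions and the step-size range, and we reduce the client-drift term by at least a quarter. The proof uses two conventions: the server weights model updates rather than models, and every draw of a client has its own local samples. Counterexamples show that neither convention can be dropped in general. In particular, the original theorem is false for its algorithm as printed. For that algorithm, the same argument gives a bound with a corrected variance term.**

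***Index Terms*—Federated learning, client selection, non-convex optimization, convergence analysis.**

## I. Introduction

A federated learning server usually contacts only a few devices in each round. When the devices differ in data and in speed, the probabilities with which they are contacted affect both the length of a round and the number of rounds needed. Chen et al. [1] optimize these probabilities by means of a convergence bound for Federated Averaging (FedAvg) [2]. That bound, Theorem 1 of [1], is the subject of this paper.

Related bounds fall into two groups. For strongly convex objectives, Li et al. [3] analyze partial participation, and Luo et al. [4] allow arbitrary selection probabilities with inversely weighted updates. For non-convex objectives, Zhou and Cong [5] and Yu et al. [6] study full participation, and the polynomial factor in the drift term of [1] already occurs in [5]. Perazzone et al. [7] obtain the closest earlier bound, for equally weighted clients that are selected independently and share one gradient bound. Fraboni et al. [8] cover general sampling schemes under a gradient dissimilarity assumption.

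A common approach, described by Wang et al. [9], regards one round as a biased gradient step. Ajalloeian and Stich [10] give a descent inequality for such steps. We use this viewpoint and rederive the case of their inequality that we need. Controlling local displacement by the gradient bound is also standard [6], and triangle-inequality drift estimates for exact gradients appear, for example, in [11].

To our knowledge, the only earlier argument for the bound of [1] is the one given there. It compares the new model with a random full-participation model, which takes three lemmas and a separate second-moment calculation for the drift. We compare the server's step with its own conditional mean. The drift then enters only through a first moment, and one estimate controls both bias and variance. Our contributions are as follows:

1) We give a short, self-contained proof of the bound, with a smaller drift term, for a server that aggregates updates from independent local runs.
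2) We extend the argument, with a corrected variance term, to model aggregation and to reused local runs. This covers the algorithm printed in [1].
3) We show that each of these two variants can violate the uncorrected bound. Hence the statement in [1] needs a repair before it can be proved.

Section II describes the system, and Section III states the bounds. Section IV gives the counterexamples, and Section V concludes. The appendices contain the proofs of the bounds.

## II. System Model

### A. Federated Learning

There are $N$ clients. Client $i$ holds a finite dataset $\mathcal D_i$, which makes up a fraction $d_i$ of all the data. Given differentiable sample losses $F_i(\cdot,\xi)$ on $\mathbb R^n$, the objective is

$$
f(x)=\sum_{i=1}^N d_iF_i(x),\qquad F_i(x)=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}F_i(x,\xi). \tag{1}
$$

A *local run* of client $i$ from $x$ consists of $I$ stochastic gradient steps of size $\gamma$:

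$$
y_0^i=x,\qquad y_{j+1}^i=y_j^i-\gamma\nabla F_i(y_j^i,\xi_j),\quad 0\le j<I. \tag{2}
$$

The samples $\xi_j$ are independent and uniform on $\mathcal D_i$. Thus, given $y_j^i$, the stochastic gradient has mean $\nabla F_i(y_j^i)$.

### B. Client Selection Model

Fix an initial model $x_0$ and a probability vector $\mathbf p=[p_1,\dots,p_N]$ with positive entries. Each round $t=0,\dots,T-1$ uses new randomness and has three stages:

1) *Selection.* The server draws $i_1,\dots,i_M$ independently according to $\mathbf p$.
2) *Local updating.* For each $l$, client $i_l$ performs a local run from $x_t$, with its own independent samples, and returns the endpoint $z_l$.
3) *Aggregation.* The server sets

$$
x_{t+1}=x_t+\frac1M\sum_{l=1}^M\frac{d_{i_l}}{p_{i_l}}\,(z_l-x_t). \tag{3}
$$

We call the convention in stage 2 *fresh runs*. We call (3), which is the rule of [4], *update aggregation*.

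The algorithm printed in [1] differs in two respects. It uses *model aggregation*,

$$
x_{t+1}=\frac1M\sum_{l=1}^M\frac{d_{i_l}}{p_{i_l}}\,z_l, \tag{4}
$$

whose weights need not sum to one. Its notation also indicates *reused runs*: a client drawn several times performs one run, which is counted with multiplicity.

### C. Problem Formulation

With $\Gamma=f(x_0)-\inf f$, the inequality asserted in Theorem 1 of [1] is

$$
\min_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Gamma}{T\gamma I}+\frac{(I-1)(2I-1)L^2\gamma^2}{6}\sum_{i=1}^Nd_iG_i^2+\frac{LI\gamma}{M}\sum_{i=1}^N\frac{d_i^2G_i^2}{p_i}, \tag{5}
$$

where $L$ and $G_i$ are the constants in the assumptions below. Our task is to obtain (5) for all $\mathbf p$, $M$, $I$, $T$, and $0<\gamma\le 1/(LI)$.

## III. Convergence with Client-Selection Probability

### A. Convergence Analysis

We work under the assumptions of [1].

**Assumption 1.** *Every $F_i$ is differentiable and bounded below.*

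**Assumption 2.** *There is $L>0$ such that $\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|$ for all $i$, $x$, and $y$.*

**Assumption 3.** *For every $i$ there is $G_i>0$ such that $\mathbb E_\xi\|\nabla F_i(x,\xi)\|^2\le G_i^2$ for all $x$.*

Define

$$
B=\frac{(I-1)L\gamma}{2}\sum_{i=1}^Nd_iG_i,\qquad V=\frac1M\sum_{i=1}^N\frac{d_i^2G_i^2}{p_i}. \tag{6}
$$

**Theorem 1.** *Suppose that Assumptions 1–3 are satisfied and $0<\gamma\le1/(LI)$. With update aggregation and fresh runs,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Gamma}{T\gamma I}+B^2+LI\gamma V. \tag{7}
$$

*Moreover, $B^2$ is at most $3/4$ of the middle term of (5). In particular, (5) holds.*

In $j$ steps, client $i$ moves a root-mean-square distance of at most $j\gamma G_i$. For $j<I$, this bounds the bias of the server's direction by $B$. For $j=I$, it bounds the variance by $V$. Completing a square then gives (7). Appendix A contains the entire proof.

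**Corollary 1.** *In the setting of Theorem 1, the step size $\gamma=1/(LI\sqrt T)$ gives*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2L\Gamma+V}{\sqrt T}+\frac{(I-1)^2}{4I^2T}\Big(\sum_{i=1}^Nd_iG_i\Big)^2. \tag{8}
$$

This is (7) evaluated at the stated step size.

**Remark 1.** *The argument in [1] estimates the expected squared norm of the drift error. Ours needs only the norm of its expectation, which is bounded term by term. Table I lists the resulting savings.*

| Task | Appendix A of [1] | This paper |
|---|---|---|
| Center the step | Virtual full-participation model and two unbiasedness lemmas | The mean (12) |
| Bound the drift | Seven-step chain with a triple sum and two uses of Jensen's inequality | Estimate (11) for $j<I$ |
| Bound the variance | A third lemma with its own chain of estimates | Estimate (11) for $j=I$ |
| Obtain descent | The virtual model's displacement is carried through four displays and then cancelled | One completed square, (15) |

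TABLE I: Comparison of the two arguments.

### B. Model Aggregation and Reused Runs

The variants in Section II-B leave the conditional mean of the step unchanged, so only $V$ needs adjusting. Call the local gradients *exact* if $\nabla F_i(x,\xi)=\nabla F_i(x)$ for all $i$, $x$, and $\xi$. Define $V'$ and $\kappa\ge0$ by

$$
V'=\begin{cases}V&\text{for fresh runs or exact gradients,}\\ V+\sum_i d_i^2G_i^2&\text{otherwise,}\end{cases}
$$

$$
\kappa^2=\begin{cases}0&\text{for update aggregation,}\\ \frac1M\big(\sum_i d_i^2/p_i-1\big)&\text{for model aggregation.}\end{cases}
$$

**Theorem 2.** *Suppose that Assumptions 1–3 are satisfied and $0<\gamma\le1/(LI)$. For either aggregation rule, with fresh or reused runs, (7) holds with $V$ replaced by*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\Big(\sqrt{V'}+\frac{\kappa\|x_t\|}{\gamma I}\Big)^2\Big]. \tag{9}
$$

Appendix B proves Theorem 2.

**Remark 2.** *If $p_i=d_i$ for all $i$, then $\kappa=0$ under both rules. Hence Theorem 1 remains true if "update aggregation" is replaced by "$p_i=d_i$ for all $i$", if "fresh runs" is replaced by "exact gradients", or both. When $\kappa>0$, the expression (9) depends on the iterates and does not imply convergence.*

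## IV. Counterexamples

Each example below drops one convention of Theorem 1, keeps every other hypothesis, and violates (5). Both use $n=I=1$ and $x_0=1$, and in both every $F_i$ equals

$$
h(x)=\begin{cases}\frac12(x-2)^2,&1\le x\le3,\\ |x-2|-\frac12,&\text{otherwise.}\end{cases} \tag{10}
$$

Thus $f=h$, $L=1$, $\Gamma=1/2$, and $h'(x_0)^2=1$. Also $|h'|\le1$, with equality outside the open interval $(1,3)$.

### A. Model Aggregation

Use (4) with $N=2$, $M=1$, $d_1=d_2=1/2$, and $\mathbf p=[1/4,3/4]$. Take exact gradients, $G_1=G_2=1$, and $\gamma=1/\sqrt T$.

Put $y=x_t-\gamma h'(x_t)$. Then $x_{t+1}$ equals $2y$ with probability $1/4$ and $2y/3$ with probability $3/4$. One value is three times the other, so they cannot both lie in $(1,3)$. Therefore $\mathbb E\,h'(x_t)^2\ge1/4$ for every $t$. The right side of (5) is $7/(3\sqrt T)$, which is less than $1/4$ for $T\ge100$.

The corresponding gap in [1] is step (c) in the proof of its Lemma 3. That step invokes $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\|X\|^2$, but the vector subtracted there depends on the selected client and is not the mean.

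### B. Reused Runs

Take $N=M=10$ and $\gamma=1$. Client 1 holds 18 samples and every other client holds two, so $d_1=1/2$. Let $p_i=d_i$, so that (3) and (4) coincide. At each client, half of the samples have $\xi=1$ and half have $\xi=-1$. Set $F_i(x,\xi)=h(x)+\xi x$. Assumption 3 then holds with $G_i^2=2$.

In a given round, let client $i$ be drawn $X_i$ times and use the sample $\xi^i$. Put $\zeta=\sum_iX_i\xi^i/M$, so that $|\zeta|\le1$. If $x_t\in[1,3]$, then $x_{t+1}=2-\zeta\in[1,3]$, so the iterates never leave this interval. The signs $\xi^i$ are independent of each other and of the draws. Hence, for every $t\ge0$,

$$
\mathbb E\,h'(x_{t+1})^2=\mathbb E\zeta^2=\sum_i\mathbb E\big[(X_i/M)^2\big]\ge p_1^2=\frac14.
$$

The right side of (5) is $1/T+1/5$, which is less than $1/4$ for $T>20$.

The corresponding gap in [1] is step (b) of its equation (35). That step passes from equal means to equal second moments and thereby omits the gradient noise.

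## V. Conclusion

For update aggregation with fresh runs, we have derived the convergence bound of [1] from a single displacement estimate, under the original assumptions and with a smaller drift term. The term that depends on the selection probabilities is unchanged. For the algorithm as printed in [1], the bound can fail, and Theorem 2 supplies a valid replacement.

## Appendix A: Proof of Theorem 1

*Proof.* Put $\eta=\gamma I$, fix a round $t$, and condition on $x_t=x$. By Assumption 3, each step of the local run (2) has root-mean-square length at most $\gamma G_i$. The triangle inequality for the root-mean-square norm gives

$$
\mathbb E\|y_j^i-x\|\le\big(\mathbb E\|y_j^i-x\|^2\big)^{1/2}\le j\gamma G_i,\qquad 0\le j\le I. \tag{11}
$$

Write $x_{t+1}=x-\eta g$. By (3), $g$ is the average of $M$ independent copies of $Z=\frac{d_K}{\eta p_K}(x-y_I^K)$, where the client $K$ is drawn according to $\mathbf p$. Since the stochastic gradients are unbiased,

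$$
\mu:=\mathbb Eg=\mathbb EZ=\frac1I\sum_{i=1}^N\sum_{j=0}^{I-1}d_i\,\mathbb E\nabla F_i(y_j^i). \tag{12}
$$

Assumption 2 and (11) for $j<I$ bound the bias:

$$
\|\mu-\nabla f(x)\|\le\frac1I\sum_{i=1}^N\sum_{j=0}^{I-1}d_i\,Lj\gamma G_i=B. \tag{13}
$$

Independence and (11) for $j=I$ bound the variance:

$$
\mathbb E\|g\|^2-\|\mu\|^2=\frac{\mathbb E\|Z\|^2-\|\mu\|^2}{M}\le\frac1M\sum_{i=1}^Np_i\frac{d_i^2}{p_i^2}G_i^2=V. \tag{14}
$$

Since $\nabla f$ is $L$-Lipschitz, integration along a segment gives $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2$. Take $v=-\eta g$, and use (14), then $L\eta\le1$, and then (13):

$$
\begin{aligned}
\frac2\eta\big(\mathbb Ef(x_{t+1})-f(x)\big)
&\le-2\langle\nabla f(x),\mu\rangle+L\eta\big(\|\mu\|^2+V\big)\\
&\le\|\mu-\nabla f(x)\|^2-\|\nabla f(x)\|^2+L\eta V\\
&\le B^2-\|\nabla f(x)\|^2+L\eta V.
\end{aligned} \tag{15}
$$

Take full expectations and average over $t=0,\dots,T-1$. The left side telescopes to $\frac{2}{\eta T}(\mathbb Ef(x_T)-f(x_0))\ge-\frac{2\Gamma}{\eta T}$, which proves (7).

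The comparison with (5) follows from $(\sum_id_iG_i)^2\le\sum_id_iG_i^2$ and $\frac{(I-1)^2}{4}\le\frac34\cdot\frac{(I-1)(2I-1)}6$. □

## Appendix B: Proof of Theorem 2

*Proof.* Condition on $x_t=x$, let $\eta=\gamma I$, and write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The derivation of (15) uses only the mean of the direction and a bound on its variance, so we compute these for each variant. As before, let $x-\eta g$ denote the right side of (3).

*Reused runs.* Generate one run for every client, independently of each other and of the draws, and put $u_i=(x-y_I^i)/\eta$. By (11), $\mathbb E\|u_i\|^2\le G_i^2$. Given $u=(u_1,\dots,u_N)$, the vector $g$ is an average of $M$ independent copies of $(d_K/p_K)u_K$, whose mean is $\sum_id_iu_i$. Hence $\mathbb Eg=\mu$, and

$$
\operatorname{Var}g=\mathbb E\operatorname{Var}(g\mid u)+\operatorname{Var}\Big(\sum_id_iu_i\Big)\le V+\sum_id_i^2\operatorname{Var}u_i\le V'.
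$$

Here $\operatorname{Var}u_i\le G_i^2$ in general, and $\operatorname{Var}u_i=0$ for exact gradients. For fresh runs, (12) and (14) already give $\mathbb Eg=\mu$ and $\operatorname{Var}g\le V'$.

*Model aggregation.* The total weight $W=\frac1M\sum_ld_{i_l}/p_{i_l}$ has mean $1$ and variance $\kappa^2$. Rule (4) reads $x_{t+1}=x-\eta\tilde g$ with $\tilde g=g+(1-W)x/\eta$. Thus $\mathbb E\tilde g=\mu$, and the triangle inequality gives

$$
\sqrt{\operatorname{Var}\tilde g}\le\sqrt{V'}+\kappa\|x\|/\eta.
$$

In every case, (15) therefore holds with $(\sqrt{V'}+\kappa\|x\|/\eta)^2$ in place of $V$. Taking full expectations and averaging over $t$ completes the proof. □
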